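# Boundary Value Problem with Synthesizing Control for a Nonlinear Stationary System: Exact Smoothness under the Kalman Condition and a Criterion for Analytic Systems

Claude

*Autonomous unpublished manuscript*

The transfer of a nonlinear stationary system from a neighbourhood of the origin to a given state at a given time is studied in the class of bounded time-varying feedbacks that are locally Lipschitz in the state. Suppose that the system is $C^1$ and that the origin is an equilibrium whose linearization is controllable with index $\nu\ge3$. Then smoothness $C^{\nu-2,1}$ in the state suffices for all nearby targets, while $C^{\nu-2,\alpha}$ with $\alpha<1$ does not. The theorem of Kvitko, Firyulina and Eremin required $C^{4n}$. Under joint smoothness $C^{\nu-1,1}$ the feedback is affine and explicit, and the control is continuous up to the final time. For real analytic systems the Kalman condition is removed: a feedback exists if and only if the final time and the target form an interior point of the reachable set in time–state space. Orbit correction with one-sided thrust serves as an example.

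## 1. Introduction

A control joining two given states is more useful when a feedback produces it, because errors in the state are then corrected. For program controls, the Kalman condition and $C^1$ smoothness are classically sufficient near an equilibrium [5]. Kvitko, Firyulina and Eremin [1] obtained the transfer by feedback under the Kalman condition and $C^{4n}$ smoothness, and further sufficient conditions appear in [2–4]. Exact transfer by feedback is also the subject of the controllability function method [6] and of prescribed-time stabilization for linear and structured nonlinear systems [7–10]. Coron [11] treated finite-time stabilization of an equilibrium for a broad class of locally controllable systems. Here the target need not be an equilibrium, and Lyapunov stability is not required. For this problem neither the least smoothness nor a necessary and sufficient condition seems to have been known. We find the former under the Kalman condition, and the latter for analytic systems and for systems satisfying a Lie bracket condition.

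Consider the system
$$\dot x=f(x,u),\qquad x\in R^n,\quad u\in U=\{u\in R^r:\|u\|<N\},\tag{1.1}$$
where always $f\in C^1(R^n\times R^r;R^n)$. Write $f_a=f(\cdot,a)$. The class $C^{k,1}$ consists of the $C^k$ maps with locally Lipschitz derivatives of order $k$. In $C^{k,\omega}$ these derivatives locally have modulus of continuity $O(\omega)$.

A *feedback* on $[t_*,1)$, $0\le t_*<1$, is a continuous $U$-valued function $u(t,x)$, locally Lipschitz in $x$, on a relatively open subset of $[t_*,1)\times R^n$. It *steers* $x_0$ to $\bar x$ if the solution of $\dot x=f(x,u(t,x))$, $x(t_*)=x_0$, exists on $[t_*,1)$ and tends to $\bar x$ as $t\to1$. It is *affine* if it is affine in $x$.

**Problem:** Given $\bar x$, find a feedback on $[0,1)$ that steers every point of some neighbourhood of $0$ to $\bar x$.

We call such a feedback a *synthesis* for $\bar x$. The construction in [1] is an affine synthesis, since its estimates cover all sufficiently small initial values.

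The first two theorems use the conditions
$$f(0,0)=0,\tag{1.2}$$
$$\operatorname{rank}(B,AB,\dots,A^{\nu-1}B)=n,\qquad A=\frac{\partial f}{\partial x}(0,0),\quad B=\frac{\partial f}{\partial u}(0,0).\tag{1.3}$$
The least such $\nu$ is the *controllability index*. It is at most $n$.

**Theorem 1.** Let (1.2) and (1.3) hold with an integer $\nu\ge2$.

(a) If $f_a\in C^{\nu-2,1}$ for every $a\in U$, then every sufficiently small $\bar x$ has a synthesis of class $C^\infty$.

(b) Suppose that $f\in C^{1,1}$ and that $f_0$ and $\frac{\partial f}{\partial u}(\cdot,0)$ belong to $C^{\nu-2,1}$. Then there are $\varepsilon,K>0$ such that every $\bar x$ with $\|\bar x\|<\varepsilon$ has a synthesis $u=M(t)(x-x^*(t))$ which steers all $x_0$ with $\|x_0\|<\varepsilon$ and satisfies
$$\|u(t,x(t))\|\le K(1-t)^{2\nu-2}(\|x_0\|+\|\bar x\|).\tag{1.4}$$
The functions $x^*$ and $M$ are found from two initial value problems, the second of which is linear.

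Part (b) applies to every $f\in C^{\nu-1,1}$ and gives controls continuous on $[0,1]$. It therefore gives the transfer of [1] with $C^{4n}$ replaced by $C^{\nu-1,1}$. For control-affine systems with $\nu\ge3$ it needs only $C^{\nu-2,1}$, so that in dimension three $C^{12}$ becomes $C^{1,1}$. This cannot be lowered.

**Theorem 2.** Let $(A,B)$ be any controllable pair with controllability index $\nu\ge3$. Let $\omega$ be a nondecreasing modulus of continuity with $\omega(\rho)/\rho\to\infty$ as $\rho\to0$. Then there are a control-affine $f\in C^{\nu-2,\omega}$, satisfying (1.2) and having linearization $(A,B)$, and targets $\bar x_j\to0$, none of which has a synthesis, whatever the bound $N$.

We now drop (1.2) and (1.3). Let $\mathcal R$ be the set of points $(t,x(t))$, $t>0$, on solutions of (1.1) with $x(0)=0$ and measurable $U$-valued controls. Put $[X,Y]=DY\,X-DX\,Y$. We say that *condition $(H_s)$* holds at $x$ if the vectors
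$$[f_{a_1},[\dots,[f_{a_{l-1}},f_{a_l}-f_0]\dots]](x),\qquad 1\le l\le s,\quad a_i\in U,\tag{1.5}$$
span $R^n$. This is the strong accessibility rank condition [12] with brackets of length at most $s$.

**Theorem 3.** Let $\bar x\in R^n$, and assume one of the following:

(a) for some $s\ge2$, all $f_a$, $a\in U$, belong to $C^{s-1}$, and $(H_s)$ holds at $0$ and at $\bar x$;

(b) $f$ is real analytic on $R^n\times R^r$.

Then $\bar x$ has a synthesis if and only if
$$(1,\bar x)\in\operatorname{int}\mathcal R.\tag{1.6}$$
In case (a) the synthesis can be chosen $C^\infty$. In case (b) it can be chosen affine, with controls tending to zero as $t\to1$.

In Theorems 1(a) and 3(a) the controls are bounded and continuous on $[0,1)$, but no limit at $t=1$ is claimed. Except in Theorem 1(b), the neighbourhood of initial states may depend on $\bar x$.

The proofs rest on a trajectory that ends at $\bar x$ and along which the controllability Gramian degenerates no faster than a power of $1-t$. A weighted Gramian feedback then absorbs the nonlinear terms. To avoid differentiating in $u$, we apply this feedback to a convexified system and realize it by pulses.

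Several ingredients are known. Trajectories with controllable linearization are used by Sontag [13] and Coron [14], whose work is the closest to Theorem 3. Weighted Gramians are used for stabilization in [6, 15], and rapid switching is classical [16]. Lemma 1 below is a quantitative low-regularity form of the Silverman–Meadows test [17], and Lemma 2 uses the dimension argument for universal inputs (cf. [18]).

## 2. Auxiliary system construction

A feedback on some $[t_*,1)$ is called *terminal* if it steers a nonempty open set to $\bar x$. The union of the graphs of the solutions starting in that set is its *tube*.

**Remark 1.** A tube is forward invariant. It is relatively open in $[t_*,1)\times R^n$, by uniqueness and continuous dependence in backward time.

We first build terminal feedbacks for an auxiliary system
$$\dot x=g(x,v),\qquad v\in V,\tag{2.1}$$
where $g\in C^1(R^n\times R^m;R^n)$ and $V\subset R^m$ is open. The two main choices are (1.1) itself and its convexification by values $a_1,\dots,a_m\in U$:
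$$g=X_0+\sum_{i=1}^m v_iX_i,\quad X_0=f_0,\quad X_i=f_{a_i}-f_0,\quad V=\Big\{v_i>0,\ \sum v_i<1\Big\}.\tag{2.2}$$

Put $t_k=1-2^{-k}$, $J_k=[t_k,t_{k+1}]$ and $h_k=2^{-k-1}$. A *reference pair* is a solution $(x^*,v^*)$ of (2.1) on $[t_*,1]$, with $t_*$ one of the $t_k$, such that $x^*(1)=\bar x$ and $v^*$ stays in a compact subset of $V$. We require $v^*$ to be either continuous or a right-continuous step function on each $J_k$. Put
$$P(t)=\frac{\partial g}{\partial x}(x^*,v^*),\qquad Q(t)=\frac{\partial g}{\partial v}(x^*,v^*).$$
The pair has *type $p$* if there are $c>0$ and $k_0$ such that
$$\int_{J_k}\|\psi(t)Q(t)\|^2dt\ge c\,h_k^{p}\,\|\psi(t_k)\|^2,\qquad k\ge k_0,\tag{2.3}$$
for all row solutions of $\dot\psi=-\psi P$.

Let $\Phi(t,\tau)$ be the transition matrix of $\dot y=Py$. For a pair of type $p$ define
$$W(t)=\int_t^1(1-\tau)^{3p}\,\Phi(t,\tau)Q(\tau)Q(\tau)^T\Phi(t,\tau)^T\,d\tau.\tag{2.4}$$
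This matrix is positive definite for $t<1$ by (2.3), and it solves the linear problem
$$\dot W=PW+WP^T-(1-t)^{3p}QQ^T,\qquad W(1)=0.\tag{2.5}$$
With $y=x-x^*(t)$, the feedback and its Lyapunov function are
$$v(t,x)=v^*(t)-(1-t)^{3p}Q^TW^{-1}y,\qquad \Lambda(t,x)=(1-t)^2\,y^TW^{-1}y.\tag{2.6}$$

## 3. Gramian evaluation

We verify (2.3) in two situations. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** Let an $n\times n$ matrix $A$ and an $n\times m$ matrix $B$ satisfy the rank condition in (1.3) with $\nu\ge2$, and let $L>0$. There are $\gamma,c>0$ and $k_0$, depending only on these data, with the following property.

Let $(x^*,v^*)$ be a reference pair on $[0,1]$ with $v^*$ constant and $\|x^*\|<1$. Suppose that $X=g(\cdot,v^*)$ and $Y=\frac{\partial g}{\partial v}(\cdot,v^*)$ have $C^{\nu-2,1}$ norms at most $L$ on the unit ball, and that
$$\|X\|+\|DX-A\|+\|Y-B\|\le\gamma\quad\text{along }x^*.\tag{3.1}$$
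Then (2.3) holds with $p=2\nu-1$ and these $c,k_0$.

*Proof.* Take $\gamma\le1$. Put $Y_0=Y$ and, column by column, $Y_{j+1}=[X,Y_j]$ for $0\le j\le\nu-3$. For $j\le\nu-2$, the $C^{\nu-2-j,1}$ norm of $Y_j$ is bounded in terms of the data. Since $\|\dot x^*\|\le\gamma$, the functions $Q_j(t)=Y_j(x^*(t))$ have Lipschitz constant at most $C\gamma$. For $j\le\nu-3$ the chain rule gives
$$Q_{j+1}=\dot Q_j-PQ_j.$$
Define $Q_{\nu-1}$ almost everywhere by the same formula. By induction,
$$\|Q_j-(-A)^jB\|\le C\gamma,\qquad 0\le j\le\nu-1.\tag{3.2}$$

Let $\|\psi(t_k)\|=1$ and $\phi=\psi Q$. Then $\phi^{(j)}=\psi Q_j$ for $j\le\nu-2$. The function $\phi^{(\nu-2)}$ is Lipschitz, with derivative $\psi Q_{\nu-1}$ almost everywhere. Also $\|\psi-\psi(t_k)\|\le Ch_k$ on $J_k$. Taylor's formula with integral remainder gives, for $\theta\in[0,1]$,
$$\Big\|\phi(t_k+\theta h_k)-\sum_{j=0}^{\nu-1}\beta_j\frac{(\theta h_k)^j}{j!}\Big\|\le C(\gamma+h_k)h_k^{\nu-1}.$$
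Here $\beta_j=\psi(t_k)Q_j(t_k)$ for $j\le\nu-2$, and $\beta_{\nu-1}=\psi(t_k)(-A)^{\nu-1}B$.

By the rank condition and (3.2), $\max_j\|\beta_j\|\ge\kappa-C\gamma$ with $\kappa>0$ depending only on $A,B,\nu$. Equivalence of norms on polynomials of degree less than $\nu$ now yields
$$\|\phi(t_k+\cdot\,h_k)\|_{L^2(0,1)}\ge\big(\kappa'-C(\gamma+h_k)\big)h_k^{\nu-1},\qquad\kappa'>0.$$
For small $\gamma$ and large $k$ the bracket is at least $\kappa'/2$. Squaring and multiplying by $h_k$ gives (2.3). ∎

For a word $I=i_1\dots i_l$ in the letters $0,\dots,m$ with $i_l\ne0$, put $|I|=l$ and $X_I=[X_{i_1},[\dots,X_{i_l}]\dots]$.

**Lemma 2.** Let $g=X_0+\sum v_iX_i$ with any fields $X_i\in C^{s-1}$, $s\ge2$, and let $V$ be open and nonempty. If the vectors $X_I(\bar x)$, $|I|\le s$, span $R^n$, then there is a reference pair of type $2s-1$ whose control is a step function on each $J_k$.

*Proof.* Consider the model system for $z=(z_I)_{|I|\le s}$:
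$$\dot z_I=z_{0I}+\sum_{i=1}^m v_iz_{iI}\quad(|I|<s),\qquad \dot z_I=0\quad(|I|=s).\tag{3.3}$$
Write it as $\dot z=S(v)z$ with $S(v)=S_0+\sum v_iS_i$, and take the output $Ez=(z_1,\dots,z_m)$.

Suppose that an initial value $z^0$ gives zero output for all $V$-valued step controls. Differentiation in the step lengths at zero gives
$$ES(v^1)\cdots S(v^l)z^0=0\qquad(l\ge0,\ v^j\in V).$$
This polynomial in $v^1,\dots,v^l$ vanishes on an open set, so all $ES_{j_1}\cdots S_{j_l}z^0$ vanish. Their components include every coordinate of $z^0$. Hence $z^0=0$.

For a step control $w:[0,T]\to V$, let $Z(w)$ be the subspace of initial values giving zero output. Choose $w$ with $\dim Z(w)$ minimal. If $0\ne z(0)\in Z(w)$, then $z(T)\ne0$, and some prolongation of $w$ makes this output nonzero. That would reduce the dimension, so $Z(w)=\{0\}$. The substitution $z_I\mapsto T^{|I|-1}z_I(T\,\cdot)$ lets us take $T=1$. By finite dimensionality, solutions of (3.3) with control $w$ satisfy
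$$\|Ez\|_{L^2(0,1)}\ge c_0\|z(0)\|,\qquad c_0>0.\tag{3.4}$$

Put $v^*(t_k+\theta h_k)=w(\theta)$ for $0\le\theta<1$. Solve (2.1) backward from $x^*(1)=\bar x$ on a short interval. For $\|\psi(t_k)\|=1$ define
$$z_I(\theta)=h_k^{|I|-1}\psi(t)X_I(x^*(t)),\qquad t=t_k+\theta h_k.$$
For $|I|<s$ we have $\frac d{dt}\psi X_I(x^*)=\psi[g(\cdot,v^*),X_I](x^*)$, so the first group of equations (3.3) holds exactly. For $|I|=s$, continuity of $X_I$ gives $z_I(\theta)-z_I(0)=o(h_k^{s-1})$ as $k\to\infty$, uniformly in $\theta$ and $\psi$.

By downward induction on $|I|$, the function $z$ differs by $o(h_k^{s-1})$ from the model solution with the same initial value. The spanning assumption gives $\|z(0)\|\ge\kappa h_k^{s-1}$ for large $k$, with $\kappa>0$. By (3.4), for large $k$,
$$\int_{J_k}\|\psi Q\|^2dt=h_k\|Ez\|^2_{L^2(0,1)}\ge(c_0\kappa/2)^2h_k^{2s-1}.\qquad∎$$

## 4. Auxiliary lemmas

**Lemma 3.** Let $(x^*,v^*)$ have type $p\ge3$. Suppose that either

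(i) $g\in C^{1,1}$, or

(ii) $g$ is affine in $v$ and $p=3$.

Then there is $\delta>0$ such that, on $\Gamma=\{\Lambda\le\delta\}$, the feedback (2.6) stays in a compact subset of $V$ and satisfies, with $h=1-t$,
$$\|y\|+\|v-v^*\|\le Ch^{p-1}\sqrt\Lambda,\qquad \dot\Lambda\le-\Lambda/h.\tag{4.1}$$
In particular, solutions starting in $\{\Lambda<\delta\}$ remain there and tend to $\bar x$. The numbers $\delta$, $C$ and a bound for $\|W(t_*)^{-1}\|$ depend only on $p,c,k_0,V$, the function $Dg$, and compact subsets of $R^n$ and $V$ containing the values of $x^*$ and $v^*$.

*Proof.* The matrices $Q$, $\Phi$ and $\Phi^{-1}$ are bounded, so $\|W\|\le Ch^{3p+1}$.

For a lower bound on $\xi^TW(t)\xi$, apply (2.3) to $\psi(\tau)=\xi^T\Phi(t,\tau)$. If $t\in J_k$ with $k\ge k_0$, use the interval $J_{k+1}$, on which $1-\tau\ge h_{k+1}\ge h/4$. For earlier $t$ use $J_{k_0}$. This gives $\|W^{-1}\|\le Ch^{-4p}$. Consequently
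$$\|y\|\le Ch^{(3p-1)/2}\sqrt\Lambda,\quad \|W^{-1}y\|\le Ch^{-2p-1}\sqrt\Lambda,\quad \|v-v^*\|\le Ch^{p-1}\sqrt\Lambda.\tag{4.2}$$
These bounds prove the first inequality in (4.1) and, for small $\delta$, the assertion about the values of $v$.

Write $\dot y=Py+Q(v-v^*)+R$. By (2.5) and (2.6), almost everywhere,
$$\frac d{dt}\,y^TW^{-1}y=-h^{3p}\|Q^TW^{-1}y\|^2+2y^TW^{-1}R.$$
Hence
$$\dot\Lambda\le-2\Lambda/h+2h^2\|W^{-1}y\|\,\|R\|.\tag{4.3}$$

In case (i), $\|R\|\le C(\|y\|+\|v-v^*\|)^2\le Ch^{2p-2}\Lambda$. The last term of (4.3) is then at most $C\Lambda^{3/2}/h$.

In case (ii), with $Y=\partial g/\partial v$,
$$R=\big(g(x,v^*)-g(x^*,v^*)-Py\big)+\big(Y(x)-Y(x^*)\big)(v-v^*).$$
Thus $\|R\|\le\eta(\delta)\|y\|$ on $\Gamma$, where $\eta(\delta)\to0$ as $\delta\to0$. By (4.2) with $p=3$, the last term of (4.3) is at most $C\eta(\delta)h^{2-7+4}\Lambda=C\eta(\delta)\Lambda/h$.

In both cases a small $\delta$ gives (4.1). ∎

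**Lemma 4.** Let the convexified system (2.2) satisfy the hypotheses of Lemma 3, with $v^*$ a step function on each $J_k$. Then (1.1) has a terminal feedback of class $C^\infty$.

*Proof.* Fix $k$, and let $\Gamma_k$ be the compact part of $\Gamma$ over $J_k$. For a large integer $q$, divide $[t_k,t_{k+1})$ into intervals $[\alpha,\alpha+\ell)$ of lengths $\ell\le1/q$, on each of which $v^*$ is constant. Here $Q$ is continuous, so on each interval
$$v(t,x)=v(\alpha,x)+o(1)\qquad(q\to\infty),\tag{4.4}$$
uniformly over the intervals and over $(t,x)\in\Gamma_k$.

Put $\sigma_0=0$, $\sigma_i(x)=v_1(\alpha,x)+\dots+v_i(\alpha,x)$ and $\theta=(t-\alpha)/\ell$. By Lemma 3 and (4.4), for large $q$ we have $0<\sigma_1<\dots<\sigma_m<1$ at the points concerned.

Take a $C^\infty$ function $\chi:R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$u(t,x)=\sum_{i=1}^m\chi\big(q(\theta-\sigma_{i-1}(x))\big)\,\chi\big(q(\sigma_i(x)-\theta)\big)\,a_i.\tag{4.5}$$
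At most one term is nonzero, so $u\in U$. The $\sigma_i$ are affine in $x$, and $u=0$ for $\theta<1/q$ and for $\theta>1-1/q$. The pieces therefore join into a $C^\infty$ feedback on $\{\Lambda<\delta\}$, whichever large $q=q_k$ is used on each $J_k$.

Let $x(t)$ solve (1.1), (4.5) with $\Lambda(t_k,x(t_k))<\delta/2$, and consider it while it remains in $\Gamma_k$. Its speed is bounded independently of $q$, so each $\sigma_i(x(t))$ varies by $O(1/q)$ on one interval. Outside a set of $\theta$ of measure $O(1/q)$, the control thus equals $a_i$ when $\sigma_{i-1}(x(\alpha))<\theta<\sigma_i(x(\alpha))$, and equals $0$ when $\theta>\sigma_m(x(\alpha))$. By (2.2) and (4.4),
$$\int_\alpha^{\alpha+\ell}\big(f(x,u(t,x))-g(x,v(t,x))\big)dt=\ell\cdot o(1).$$
An incomplete interval contributes $O(1/q)$. Summation gives
$$x(t)=x(t_k)+\int_{t_k}^tg(x,v(\tau,x))\,d\tau+o(1),$$
uniformly in $t$ and $x(t_k)$.

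The integrand is Lipschitz in $x$ on $\Gamma_k$. By Gronwall's inequality, $x$ is uniformly $o(1)$-close to the solution $\tilde x$ of (2.1), (2.6) with the same initial value. By (4.1), $\Lambda/(1-t)$ does not increase along $\tilde x$. So $\Lambda\le\delta/2$ along $\tilde x$, and $\Lambda\le\delta/4$ at $t_{k+1}$.

For large $q_k$, the solution $x$ therefore stays in $\{\Lambda<3\delta/4\}$ throughout $J_k$ and has $\Lambda<\delta/2$ at $t_{k+1}$. By induction on $k$, all solutions starting in $\{\Lambda(t_*,\cdot)<\delta/2\}$ remain in $\{\Lambda<\delta\}$. They tend to $\bar x$ by (4.2). ∎

**Lemma 5.** If (1.6) holds and (1.1) has a terminal feedback $\tilde u$, then $\bar x$ has a synthesis which, for $t$ near $1$, is a restriction of $\tilde u$. It is $C^\infty$, or affine, if $\tilde u$ is.

*Proof.* Let $\Omega$ be the tube of $\tilde u$. Its trajectories approach $(1,\bar x)$, so there is $(t',x')\in\Omega\cap\mathcal R$ with $t'>t_*$. Extend by zero and mollify a control that leads to $x'$. The values stay in the convex set $U$, and the endpoint changes arbitrarily little. Since $\Omega$ is open, we may assume that $x'$ is reached at time $t'$ by a $C^\infty$ control $w:R\to U$.

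Choose $\rho>0$ such that the set $\{t'\le t\le t'+\rho,\ \|x-x'\|\le2\rho\}$ lies in $\Omega$. Choose $0<\ell<\rho$ such that $\ell\|f\|<\rho$ on this set for all $u\in U$. Let $\zeta:R\to[0,1]$ be smooth, equal to $0$ for $t\le t'$ and to $1$ for $t\ge t'+\ell$. Put
$$u=(1-\zeta)w+\zeta\tilde u\quad\text{on}\quad([0,t')\times R^n)\cup(\Omega\cap\{t>t_*\}).$$
This is a feedback. A solution starting near $0$ is within $\rho$ of $x'$ at time $t'$, and within $2\rho$ until $t'+\ell$. It then lies in $\Omega$, follows $\tilde u$ and tends to $\bar x$. ∎

## 5. Main theorems proof

**Proof of Theorem 1(b).** Take $g=f$, $V=U$ and $v^*=0$, and solve
$$\dot x^*=f(x^*,0),\qquad x^*(1)=\bar x.\tag{5.1}$$
For small $\bar x$, condition (1.2) and Gronwall's inequality show that $x^*$ exists on $[0,1]$ with $\|x^*\|\le C\|\bar x\|$. Hence (3.1) holds. Lemmas 1 and 3(i) apply with $p=2\nu-1$ and with constants independent of $\bar x$.

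We have $\Lambda(0,x_0)\le C(\|x_0\|+\|\bar x\|)^2$, which is less than $\delta$ if $\varepsilon$ is small. So (2.6) is the required synthesis, with
$$M(t)=-(1-t)^{6\nu-3}Q(t)^TW(t)^{-1}.$$
Estimate (1.4) follows from (4.1). The two initial value problems are (5.1) and (2.5). ∎

**Remark 2.** Lemmas 1 and 3 do not use (1.2). The same proof therefore covers the system $\dot x=f(x,u)+F$ of [1], with a small known constant $F$. One only adds $\|F\|$ to $\|\bar x\|$ in the estimates.

**Proof of Theorem 1(a).** In (2.2) take $m=r$ and $a_i=\eta e_i$, where $e_i$ are the coordinate vectors. The matrix $Y=(X_1,\dots,X_r)$ satisfies $Y(0)/\eta\to B$ as $\eta\to0$. Fix a small $\eta>0$ for which $(A,Y(0))$ satisfies the rank condition with the same $\nu$.

Take $v^*=(\mu,\dots,\mu)$ with $0<\mu<1/r$. The $C^{\nu-2,1}$ norms of $X=X_0+\mu\sum X_i$ and $Y$ on the unit ball are bounded independently of $\mu$. As $(\mu,\bar x)\to0$, the trajectory of $X$ ending at $\bar x$ tends to zero uniformly on $[0,1]$. Thus, for one small $\mu$ and all small $\bar x$, Lemma 1 applies with $Y(0)$ in place of $B$.

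Case (i) of Lemma 3 holds if $\nu\ge3$, and case (ii) holds if $\nu=2$. Lemma 4 gives a $C^\infty$ terminal feedback.

By the classical linear test [5], for $f\in C^1$ satisfying (1.2) and (1.3), the states reachable from $0$ at time $1/2$ with controls in $U$ fill a neighbourhood $O$ of $0$. Waiting at the origin first gives $[1/2,\infty)\times O\subset\mathcal R$. So (1.6) holds for small $\bar x$, and Lemma 5 completes the proof. ∎

**Proof of Theorem 2.** We perturb the linear system so that it has a first integral near each target.

Since the index is exactly $\nu$, there is a row $\xi$ with $\xi A^iB=0$ for $0\le i\le\nu-2$ and $\xi A^{\nu-1}B\ne0$. Put
$$z_i(x)=\xi A^{i-1}x\quad(1\le i\le\nu),\qquad w(x,u)=\xi A^\nu x+\xi A^{\nu-1}Bu.$$
The rows $\xi A^{i-1}$ are independent. Indeed, a relation whose last nonzero coefficient has index $l$ gives a contradiction on multiplication by $A^{\nu-l}B$. Choose vectors $d_1,d_3$ such that $z_i(d_l)$ equals $1$ for $i=l$ and $0$ otherwise. Put $\bar x_j=2^{-j}d_3$, and look for $f$ in the form
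$$f(x,u)=Ax+Bu+b(x)\,w(x,u)\,d_1.$$
Along its solutions,
$$\dot z_1=z_2+bw,\qquad \dot z_i=z_{i+1}\quad(1<i<\nu),\qquad\dot z_\nu=w.\tag{5.2}$$

Let $\Pi(\theta,x)=\sum_{i=1}^\nu z_i(x)\theta^{i-1}/(i-1)!$. At $(0,\bar x_j)$ we have $\Pi_\theta=0$ and $\Pi_{\theta\theta}=2^{-j}$. Near $\bar x_j$, the equation $\Pi_\theta=0$ thus has an analytic solution $\theta_j(x)$ with $\theta_j(\bar x_j)=0$. For $H_j(x)=\Pi(\theta_j(x),x)$ we get
$$dH_j=\sum_{i=1}^\nu\frac{\theta_j^{i-1}}{(i-1)!}\,dz_i\ne0,\qquad H_j(\bar x_j)=0.$$
By (5.2) and $\Pi_\theta(\theta_j(x),x)=0$,
$$\dot H_j=\Big(b+\frac{\theta_j^{\nu-1}}{(\nu-1)!}\Big)w.\tag{5.3}$$

Let $\chi_0$ be a smooth function supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For small $r_j<\min\{1,\|\bar x_j\|/4\}$ put
$$b_j(x)=-\chi_0\Big(\frac{x-\bar x_j}{r_j}\Big)\frac{\theta_j(x)^{\nu-1}}{(\nu-1)!}.$$
The supports are disjoint and avoid $0$. Since $\theta_j(\bar x_j)=0$,
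$$\|D^lb_j\|_\infty\le C_jr_j^{\nu-1-l},\qquad0\le l\le\nu,\tag{5.4}$$
with $C_j$ independent of $r_j$. Take $r_j$ so small that $\|b_j\|_{C^{\nu-2}}\le2^{-j}$ and $2C_j\rho\le2^{-j}\omega(\rho)$ for $\rho\le r_j$. Then
$$\|D^{\nu-2}b_j(x)-D^{\nu-2}b_j(x')\|\le2C_j\min\{\|x-x'\|,r_j\}\le2^{-j}\omega(\|x-x'\|).$$
Hence $b=\sum_{j\ge1}b_j$ and $f$ belong to $C^{\nu-2,\omega}$. As $b(0)=w(0,0)=0$, condition (1.2) holds and the linearization is $(A,B)$.

By (5.3), $H_j$ is constant along all trajectories in the ball $\|x-\bar x_j\|<r_j/2$, where speeds are bounded. So there is $T_j<1$ such that every trajectory arriving at $\bar x_j$ at time $1$ stays in this ball on $[T_j,1]$. At time $T_j$ all these trajectories lie on the hypersurface $H_j=0$. The tube of a synthesis would have a nonempty open section at that time, by Remark 1. Thus no synthesis exists. ∎

**Remark 3.** The joint class $C^{\nu-1,1}$ is also exact if the controls must tend to zero, as they do in (1.4). Take the chain of $\nu\ge3$ integrators, for which we may take $w=u$. Multiply each term $b_j(x)u$ by a smooth cutoff in $u/r_j$ equal to $1$ near zero. By (5.4), its derivatives of order $l\le\nu$ are at most $C_j'r_j^{\nu-l}$. Choosing $r_j$ as above now gives $f\in C^{\nu-1,\omega}$.

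A trajectory with $x\to\bar x_j$ and $u\to0$ satisfies $H_j(x(t_k))=0$ for some $k$. Closed-loop flows are locally bi-Lipschitz, so under any feedback such trajectories start from a set of measure zero.

**Proof of Theorem 3(a).** Choose finitely many brackets (1.5) that span $R^n$ at $\bar x$, and form (2.2) from the control values occurring in them. Since $f_{a_i}=X_0+X_i$, each chosen bracket is a sum of fields $X_I$ with $|I|\le s$. Lemma 2 gives a pair of type $2s-1$. Case (i) of Lemma 3 holds if $s\ge3$, and case (ii) holds if $s=2$. By Lemma 4, *condition $(H_s)$ at the target alone yields a $C^\infty$ terminal feedback*. If (1.6) holds, Lemma 5 gives a synthesis.

Conversely, let $\Omega$ be the tube of a synthesis. The system $\dot x=-f(x,u)$ satisfies $(H_s)$ at $0$, so it has a terminal feedback with target $0$. Reflect the interior of its tube by $t\mapsto1-t$. The result is an open subset of $\mathcal R$ whose closure contains $(0,0)$. It therefore meets $\Omega$ at some point $(t',x')$.

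Use the control generated by the synthesis from $(t',x')$ as a program control on $[t',1]$. Its flow $\varphi$ maps a neighbourhood of $x'$ homeomorphically onto a neighbourhood of $\bar x$. The system is stationary, so the local homeomorphism $(t,x)\mapsto(t+1-t',\varphi(x))$ takes points of $\mathcal R$ to points of $\mathcal R$. It takes $(t',x')$ to $(1,\bar x)$, which proves (1.6). ∎

**Proof of Theorem 3(b).** By Nagano's theorem [19], a Lie algebra of analytic vector fields partitions the space into connected immersed submanifolds, called leaves, whose tangent spaces are the values of the algebra. Apply it to the algebra generated by the fields $(1,f_a)$, $a\in U$, on $R^{1+n}$. Right-nested brackets span this algebra, and
$$[f_a,f_{a'}]=[f_a,f_{a'}-f_0]-[f_a,f_a-f_0].$$
Hence its rank at $(t,x)$ is $n+1$ exactly when $(H_s)$ holds at $x$ for some $s$.

The graph of a trajectory of (1.1) lies in one leaf: by tangency and uniqueness, the set of times spent in any given leaf is relatively open. If (1.6) holds, or if a synthesis exists, then one leaf contains $(0,0)$, $(1,\bar x)$ and a nonempty open set. Its dimension is $n+1$, so $(H_s)$ holds at $0$ and $\bar x$ for some $s\ge2$. The equivalence now follows from case (a).

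To obtain an affine synthesis, consider the extended system
$$\dot x=f(x,u),\quad\dot u=v\in R^r,\qquad X_0=(f,0),\quad X_i=(0,e_i).$$
Let $\mathcal I$ be the linear span of all the fields $X_I$. By the Jacobi identity it is an ideal in the Lie algebra generated by $X_0,\dots,X_r$. The fields $(\partial_u^\alpha f,0)$ belong to this algebra, and they belong to $\mathcal I$ when $\alpha\ne0$. Thus $\mathcal I$ contains
$$\big([\partial_u^{\alpha_1}f,[\dots,\partial_u^{\alpha_l}f]\dots],\,0\big),\qquad\alpha_l\ne0,$$
where the brackets are taken in $x$.

Up to factorials, the first components at $(\bar x,0)$ are the Taylor coefficients of (1.5) at $\bar x$ with respect to $(a_1,\dots,a_l)$. By analyticity, a covector annihilating them annihilates all the vectors (1.5), and so it is zero. Together with $X_1,\dots,X_r$, these fields therefore span $R^{n+r}$ at $(\bar x,0)$.

Lemma 2 gives an extended reference trajectory $(x^*,u^*)$ ending at $(\bar x,0)$, of some type $p\ge3$. The function $u^*$ is Lipschitz. Shorten the interval so that $\|u^*\|\le N/2$.

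Let $P,Q$ be the derivatives of $f$ in $x$ and $u$ along $(x^*,u^*)$. The extended adjoint system is $\dot\psi=-\psi P$, $\dot\pi=-\psi Q$, and the integrand in its inequality (2.3) is $\|\pi\|^2$. Taking $\pi(t_k)=0$ and using the Cauchy–Schwarz inequality, we get
$$c\,h_k^p\|\psi(t_k)\|^2\le\int_{J_k}\|\pi\|^2dt\le\int_{J_k}\|\psi Q\|^2dt.$$
So $(x^*,u^*)$ is a reference pair of type $p$ for (1.1) itself. Lemma 3(i) gives an affine terminal feedback whose controls tend to $u^*(1)=0$. Lemma 5 extends it to an affine synthesis. ∎

**Corollary.** Let $f$ be real analytic with $f(0,0)=0$. Every sufficiently small $\bar x$ has a synthesis if and only if, for some $T<1$, the states reachable from $0$ at time $T$ fill a neighbourhood of $0$. The syntheses can then be chosen affine, with controls continuous on $[0,1]$.

*Proof.* If a neighbourhood $O$ is reachable at time $T<1$, then $[T,\infty)\times O\subset\mathcal R$, and Theorem 3(b) applies. Conversely, a synthesis for $\bar x=0$ gives $(1,0)\in\operatorname{int}\mathcal R$, which supplies such a $T$. ∎

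## 6. Practical example

Consider small radial deviations of a material point from a circular orbit with angular velocity $\lambda>0$. Suppose that the engine can push only outward, and write its acceleration as $u^2$. With the gravitational and centrifugal terms linearized, the equations are
$$\dot x_1=x_2,\qquad\dot x_2=-\lambda^2x_1+u^2,\qquad|u|<N.\tag{6.1}$$
Here $B=0$, so the theorem of [1] does not apply.

The states reachable from $0$ at time $T$ form the convex set
$$\Big\{\int_0^T(\lambda^{-1}\sin\lambda\tau,\ \cos\lambda\tau)\,w(\tau)\,d\tau:\ 0\le w<N^2\Big\},$$
which contains $0$. By the supporting hyperplane theorem, $0$ fails to be interior exactly when a nonzero combination of $\sin\lambda\tau$ and $\cos\lambda\tau$ is nonnegative on $[0,T]$. This happens exactly when $\lambda T\le\pi$.

By the Corollary, all small targets have a synthesis if and only if $\lambda>\pi$, that is, if the allotted time exceeds half an orbital period. An affine synthesis with continuous controls then exists, although (6.1) is not small-time locally controllable.

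## 7. Conclusions

Under the Kalman condition, program controls need only $C^1$ smoothness. For controllability index $\nu\ge3$, the exact requirement for synthesizing controls is $C^{\nu-2,1}$ in the state, because below it first integrals can appear near arbitrarily small targets. For analytic systems, a synthesis exists exactly when (1.6) holds. One question is left open: whether, for systems that are not affine in the control, the smoothness in Theorem 1(a) already permits controls with a limit at $t=1$. By Remark 3, this limit cannot always be zero.
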